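# Uniform recovery of localized scatterers from a few random illuminations by ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study narrow band active array imaging of $M$ point scatterers on a grid of $K$ points, in the Born approximation, when the normalized Green's function vectors have mutual coherence at most $\epsilon$. The hybrid $\ell_1$ method of Chai, Moscoso and Papanicolaou uses $M$ illuminations adapted to the scene, and its recovery theorem assumes that each singular vector of the response matrix focuses on one scatterer. We remove this assumption and replace the adapted illuminations by a few fixed ones. For any array and any fixed $\delta>0$, one draw of $O(\log K)$ Gaussian illuminations allows $\ell_1$ minimization, with high probability, to recover all scenes with $(2M-1)\epsilon^2\le1-\delta$. The recovery is exact without noise and stable with noise. With $O(\log^2(2M)\log K)$ illuminations the same holds for all scenes that satisfy the hypothesis of the hybrid theorem with margin $\delta$. When $M\epsilon^2\log^2K$ is below an absolute constant, weighted $\ell_1$ minimization needs only one Gaussian illumination for real reflectivities and two for complex ones. Examples with general unit vectors in place of the Green's function vectors show that the threshold $(2M-1)\epsilon^2<1$ is sharp, and that order $\log K$ fixed illuminations are needed to approach it.

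## 1. Introduction

This paper concerns the number of illuminations that an active array must send in order to image a sparse set of small scatterers. An array of $N$ transducers probes an image window of $K$ grid points, $M$ of which are occupied. When multiple scattering is negligible, each illumination gives $N$ linear equations for the $K$ unknown reflectivities. The geometry enters through the inner products of the normalized Green's function vectors of the grid points. We write $\epsilon$ for a bound on the moduli of these inner products.

In [3], Chai, Moscoso and Papanicolaou prove that $\ell_1$ minimization with one illumination is exact if $M\epsilon<1/2$. To image more scatterers they introduce the hybrid $\ell_1$ method, which illuminates with the $M$ essential singular vectors of the response matrix. Their main result [3, Theorem 4.1] has two hypotheses:

- each singular vector is approximately the Green's function vector of one scatterer, which we call *selective focusing*;
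- two matrices $E$ and $S$, recalled in section 4, satisfy $\|E\|_1+\|S\|_1<1$.

Under selective focusing, they estimate the second hypothesis by $M\epsilon^2<1/2$. However, selective focusing does not follow from the separation of the scatterers. It can fail for two equal scatterers with arbitrarily small coherence, and the hybrid method then fails as well (section 5).

The hybrid theorem is restated in [5] under the same assumption. In [4], joint sparse recovery from several illuminations is analyzed, with multiple scattering, and the condition is $M\epsilon<1/2$ however many illuminations are used. Resolution estimates based on cumulative coherence are given in [1]. Guarantees beyond $M\sim1/\epsilon$ are known for signals with random coefficients or supports [2, 7, 20]. In [8], Fannjiang studies random illuminations for a paraxial array with random sensors, modeling the incident field as independent from one grid point to another. His bounds that are nearly linear in the number of data are for random scenes, and his bound for all scenes with several illuminations and sensors comes from coherence. In [11], Hügel, Rauhut and Strohmer recover a fixed scene of as many as order $N^2/\log^2K$ scatterers, using randomly placed antennas in the paraxial regime and all $N$ illuminations. Random probing of a linear combination of known matrices is analyzed in [6] for matrices of high numerical rank, whereas ours have rank one.

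Here the array, the grid and the scene are deterministic. Only the signals fed to the transducers are random. They are drawn once, and with probability at least $1-K^{-2}$ the same draw works for all admissible scenes.

Our main result is Theorem 4.1. It assumes the inequality of [3] with a margin $\delta$, evaluated on the Green's function vectors, and it assumes nothing about singular vectors or reflectivities. It gives exact and stable recovery from $O(\log(2M)\log K)$ illuminations. If $(2M-1)\epsilon^2\le1-\delta$, then $O(\log K)$ illuminations suffice. Theorem 4.2 treats the inequality as it is stated in [3], with the true singular vectors and a margin $\delta$, using $O(\log^2(2M)\log K)$ illuminations. The implied constants depend only on $\delta$. The price is that the $\ell_1$ problem has more than the $M$ constraints of the hybrid method.

We also improve the single illumination result. For real reflectivities, which is the model of [3], Theorem 3.1 replaces $M\epsilon<1/2$ by $M\epsilon^2\log^2K\le c$ when the illumination is Gaussian. To our knowledge, guarantees for all scenes in the range $M\gg1/\epsilon$, for an arbitrary array and with so few illuminations, were not known. Our absolute constants are not optimized and are not of practical size.

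The proofs use Maurey's sampling argument [17], which is applied to sparse recovery in [19]. The idea of combining it with lower bounds alone, without a restricted isometry property, is due to Oliveira [15] and to Lecué and Mendelson [13]. Their results concern independent rows, while here one random vector generates $N$ rows. We deal with this dependence in Propositions 2.2 and 2.3.

Section 2 sets up the model and states these tools. Sections 3 and 4 treat single and multiple illuminations. Section 5 shows in what sense the conditions are sharp, and section 6 concludes. The two propositions are proved in the appendices.

## 2. The active array model

Let the transducers be at $\mathbf x_1,\dots,\mathbf x_N$ and the grid points at $\mathbf y_1,\dots,\mathbf y_K$, with $K\ge2$ and $1\le M\le K$. Let $g_k\in\mathbb C^N$ be the vector with entries
$$\frac{\exp(i\kappa|\mathbf x_r-\mathbf y_k|)}{4\pi|\mathbf x_r-\mathbf y_k|},\qquad r=1,\dots,N,$$
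normalized to unit length, where $\kappa$ is the wavenumber. As in [3], the normalization is absorbed into the reflectivity vector $\rho$. The response matrix in the Born approximation is then
$$\Pi(\rho)=\sum_{k=1}^K\rho_k\,g_kg_k^T.$$
Our results hold for arbitrary unit vectors $g_k$. We set $G=[g_1\cdots g_K]$ and $\Gamma=G^*G$, and we fix $\epsilon\in(0,1]$ such that $|\Gamma_{kl}|\le\epsilon$ for $k\ne l$.

We collect $\nu$ illuminations as the columns of a matrix $F\in\mathbb C^{N\times\nu}$. The data from the scene $\rho_0$ are
$$B=\Pi(\rho_0)F+\mathcal N,\qquad\|\mathcal N\|_{\rm F}\le\tau,\tag{1}$$
where the noise $\mathcal N$ is otherwise arbitrary. The row vector $\xi_k=g_k^TF$ holds the incident fields at $\mathbf y_k$.

We call the illuminations *Gaussian* if the entries of $F$ are independent circular complex Gaussian variables with mean zero and variance $1/\nu$. The expected total energy is then $N$, as when each transducer fires once with unit amplitude. The fields $\xi_k$ at different grid points are in general dependent.

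We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column. For an index set $J$, $G_J$ consists of the columns in $J$ and $\Gamma_J=G_J^*G_J$. The letters $c,C$ denote positive absolute constants, and
$$\Lambda=\log(8K)\le4\log K.$$

The first tool is the usual null space argument; see [10, chapter 4]. For weights $w_k>0$ let $\|x\|_w=\sum_kw_k|x_k|$.

**Proposition 2.1.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $T$ be an index set, and let $0\le b<a\le1$. Suppose that a linear map $\mathcal A$ satisfies*
$$a\|x_T\|_w\le b\|x_{T^c}\|_w+C_0\|\mathcal Ax\|_{\rm F}\qquad\text{for all }x\in\mathbb K^K.$$
*If $\rho_0\in\mathbb K^K$ and $\|\mathcal A\rho_0-B\|_{\rm F}\le\tau$, then every minimizer $\hat\rho\in\mathbb K^K$ of $\|\rho\|_w$ subject to $\|\mathcal A\rho-B\|_{\rm F}\le\tau$ satisfies*
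$$\|\hat\rho-\rho_0\|_w\le\frac4{a-b}\big(\|(\rho_0)_{T^c}\|_w+C_0\tau\big).$$

*Proof:* Put $x=\hat\rho-\rho_0$ and $r=\|(\rho_0)_{T^c}\|_w$. Minimality gives $\|x_{T^c}\|_w\le\|x_T\|_w+2r$, and feasibility gives $\|\mathcal Ax\|_{\rm F}\le2\tau$. Hence $(a-b)\|x_T\|_w\le2br+2C_0\tau$. The claim follows from $\|x\|_w\le2\|x_T\|_w+2r$. ∎

The second tool is deterministic. It says that source distributions that radiate little toward the array are described by a short list, with no factor $\log K$ in the exponent. For $Z\in\mathbb C^{K\times\nu}$, let $Z_k$ be its $k$th row, $Z_J$ the submatrix of rows in $J$, and $z_{(i)}$ the $i$th largest row norm.

**Proposition 2.2.** *Let $\nu\in\{1,2\}$, and let $m$ be an integer with $\Lambda\le m\le K/3$ and $m\epsilon^2\Lambda\le1$. There is a list of at most $e^{42m}$ pairs $(J,W)$, with $|J|=m$ and $W\in\mathbb C^{J\times\nu}$, with the following property. For every $Z\in\mathbb C^{K\times\nu}$ with $\sum_k\|Z_k\|\le1$, some pair in the list satisfies*
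$$z_{(3m)}\le\min_{k\in J}\|Z_k\|+4m^{-1/2}\|GZ\|_{\rm F}+10(\epsilon\Lambda)^{1/2}m^{-3/4},\tag{2}$$
$$\|Z_J-W\|_{\rm F}\le2\|GZ\|_{\rm F}+6\epsilon\sqrt\Lambda.\tag{3}$$

The third tool needs no incoherence. It limits the number of large singular values of a response that the illuminations fail to detect. Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, and let $n(X,s)$ be the number of them that exceed $s$.

**Proposition 2.3.** *Let $F$ be Gaussian and put $\eta=\sqrt{\Lambda/\nu}$. Fix vectors $h_1,\dots,h_K$ of a common dimension and a number $u>0$. Outside an event of probability at most $e^{-u}$, if $\max_k\|\xi_k\|\le2$, then for all $x\in\mathbb C^K$ and all $s>0$ the matrix $X=\sum_kx_kh_kg_k^T$ satisfies*
$$n(X,s)\le\frac{5\|XF\|_{\rm F}^2}{s^2}+\frac{42\,\eta}{s}\sum_k|x_k|\,\|h_k\|+\frac{5(u+1)}\nu.\tag{4}$$

We also use Mirsky's inequalities [14], valid for any two matrices of the same size:
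$$\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*,\qquad\sum_i|\sigma_i(X)-\sigma_i(Y)|^2\le\|X-Y\|_{\rm F}^2.\tag{5}$$

## 3. Imaging with a single random illumination

As in [3, section 3.1], we weight each unknown by the strength of the incident field. With $w_k=\|\xi_k\|$ we solve
$$\min_{\rho\in\mathbb K^K}\|\rho\|_w\quad\text{subject to}\quad\|\Pi(\rho)F-B\|_{\rm F}\le\tau.\tag{6}$$
For $\nu=1$, $\mathbb K=\mathbb R$ and $\tau=0$, this is problem (16) of [3] with the reflectivities constrained to be real.

The matrix $G$ may have null vectors with only about $1/\epsilon$ nonzero entries. Such a vector corresponds to a real scene only if its phases agree, up to sign, with those of the incident field. By Proposition 2.2 there are too few of these vectors for a random field to match any of them.

### 3.1. Uniform recovery: single illumination

**Theorem 3.1.** *Assume that $M\epsilon^2\log^2K\le c$. Let $F$ be Gaussian, with either $\nu=1$ and $\mathbb K=\mathbb R$, or $\nu=2$ and $\mathbb K=\mathbb C$. With probability at least $1-K^{-2}$, the following holds simultaneously for all $\rho_0\in\mathbb K^K$, all data (1) and all $T$ with $|T|\le M$. Every solution $\hat\rho$ of (6) satisfies*
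$$\|\hat\rho-\rho_0\|_w\le C\Big(\|(\rho_0)_{T^c}\|_w+\sqrt{M\log K}\,\tau\Big).$$
*In particular, when $\tau=0$, every $\rho_0\in\mathbb K^K$ with at most $M$ nonzero entries is the unique solution.*

*Proof:* We take $c$ small enough that $M\epsilon^2\Lambda^2\le1/8$. Consider an integer $m$ with $\Lambda\le m\le M/3$ and a pair $(J,W)$ from Proposition 2.2. For $k\in J$ choose a unit vector $v_k\in\mathbb C^\nu$ such that
$$\operatorname{Re}(W_kv_k)=0\ \text{ if }\nu=1,\qquad W_kv_k=0\ \text{ if }\nu=2.$$
These choices do not depend on $F$.

The variables $\zeta_k=\operatorname{Re}(\xi_kv_k)$, $k\in J$, form a centered real Gaussian vector with covariance $\Sigma/(2\nu)$, where
$$\Sigma_{kl}=\operatorname{Re}\big[(g_l^*g_k)(v_l^*v_k)\big].$$
Since $\|\Sigma-I\|_{\rm F}^2\le m^2\epsilon^2\le m/8$, at least $m/2$ eigenvalues of $\Sigma$ are at least $1/2$. A dimension count of this kind appears in [2]. For $t>0$, Markov's inequality gives
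$$\mathbb P\big(\|\zeta\|^2\le m/t\big)\le e^m\,\mathbb E e^{-t\|\zeta\|^2}=e^m\det(I+t\Sigma/\nu)^{-1/2}\le e^m(1+t/4)^{-m/4}.$$
Fix an absolute constant $t$ for which the right side is at most $e^{-46m}$.

Next, $\|\xi_k\|^2$ is the mean of $\nu\le2$ standard exponential variables, so it exceeds $3\Lambda$ with probability at most $2e^{-3\Lambda}$. Therefore, except with probability
$$\sum_{m\ge\Lambda}e^{-4m}+2Ke^{-3\Lambda}\le K^{-2},$$
we have $\|\zeta\|^2>m/t$ for all these $m$ and all listed pairs, and $0<\|\xi_k\|^2\le3\Lambda$ for all $k$. We work on this event.

Let $x\in\mathbb K^K$ with $\|x\|_w=1$, and let $Z$ have rows $Z_k=x_k\xi_k$. Then $\sum_k\|Z_k\|=1$ and $GZ=\Pi(x)F$. Put $r=\|\Pi(x)F\|_{\rm F}$. We claim that
$$z_{(i)}\le C\Big(\sqrt\Lambda\,r\,i^{-1/2}+\epsilon\Lambda\,i^{-1/2}+(\epsilon\Lambda)^{1/2}i^{-3/4}\Big),\qquad1\le i\le M.\tag{7}$$

The identity $Z=G^*GZ-(\Gamma-I)Z$ shows that every row of $Z$ has norm at most $r+\epsilon$. This gives (7) for $i<3\lceil\Lambda\rceil$.

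For larger $i$, take $m=\lfloor i/3\rfloor\ge i/5$ and a pair $(J,W)$ satisfying (2) and (3). Let $k\in J$. If $\nu=1$, then $x_k$ is real and $x_k\zeta_k=\operatorname{Re}\big((Z_k-W_k)v_k\big)$. If $\nu=2$, then $x_k\xi_kv_k=(Z_k-W_k)v_k$. In both cases $|x_k||\zeta_k|\le\|Z_k-W_k\|$. Summing the squares over $J$ and using (3), we get
$$\sqrt{m/t}\,\min_{k\in J}|x_k|\le2r+6\epsilon\sqrt\Lambda.$$
Since $\|Z_k\|\le\sqrt{3\Lambda}\,|x_k|$ and $z_{(i)}\le z_{(3m)}$, (7) now follows from (2).

Summing (7) over $i\le M$ yields
$$\|x_T\|_w\le C\sqrt{M\Lambda}\,r+C(M\epsilon^2\Lambda^2)^{1/2}+C(M\epsilon^2\Lambda^2)^{1/4}.$$
For small $c$ the last two terms add up to at most $1/4$. By homogeneity, Proposition 2.1 applies with $a=3/4$ and $b=1/4$. ∎

**Remark 3.2.** The second illumination cannot be dropped for complex reflectivities. Let $K$ be even and let the $g_k$ be the vertices of a regular simplex, so that $\epsilon=1/(K-1)$ and $\sum_kg_k=0$. For any single illumination, either some $\xi_k$ vanishes and that grid point is invisible, or the vector $x_k=1/\xi_k$ produces no echo. In the second case, splitting $x$ in half gives two scenes with $M=(1+1/\epsilon)/2$ scatterers and equal data.

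## 4. Imaging with multiple illuminations without selective focusing

Let $T$ be the support of the scene, and index the essential left and right singular vectors of $\Pi(\rho_0)$ as $U_j,V_j$, $j\in T$. The hybrid method of [3] solves
$$\min\|\rho\|_1\quad\text{subject to}\quad\mathcal B\rho=\mathcal B\rho_0,\qquad\mathcal B_{jk}=(U_j^*g_k)(g_k^TV_j),\tag{8}$$
where $\mathcal B\rho_0$ is the vector of singular values. With the columns in $T$ placed first, write $\mathcal B=[\,I+E\ \ S\,]$. The condition in [3, Theorem 4.1] is $\|E\|_1+\|S\|_1<1$.

Selective focusing means that $U_j\approx g_j$ and $V_j\approx\overline{g_j}$. Substituting these vectors turns $\|E\|_1$ and $\|S\|_1$ into
$$\mu_{\rm in}(T)=\max_{k\in T}\sum_{l\in T\setminus\{k\}}|\Gamma_{lk}|^2,\qquad\mu_{\rm out}(T)=\max_{k\notin T}\sum_{l\in T}|\Gamma_{lk}|^2,$$
where an empty maximum is zero. These numbers depend only on the geometry. For $|T|\le M$ their sum is at most $(2M-1)\epsilon^2$. It can also be less than one on a fine grid, where $\epsilon$ is close to one.

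The method we analyze has three steps.

1. Draw $\nu$ Gaussian illuminations, independently of the scene, and record the data (1).
2. Choose an orthogonal projection $Q$ with $Qg_l=g_l$ for all $l\in T$.
3. Solve
$$\min_{\rho\in\mathbb C^K}\|\rho\|_1\quad\text{subject to}\quad\|Q(\Pi(\rho)F-B)\|_{\rm F}\le\tau.\tag{9}$$

The choice $Q=I$ is always available and needs no singular value decomposition. If the left singular vectors are known and span the same space as the $g_l$, $l\in T$, one may project onto them as the hybrid method does. This reduces the number of equations from $N\nu$ to at most $M\nu$.

### 4.1. Uniform recovery: multiple illuminations

**Theorem 4.1.** *Let $0<\delta<1$ and $\chi=\min\{1+M\epsilon^2,\ \log(2M)\}$. Let $F$ be Gaussian with*
$$\nu\ge C\,\delta^{-2}\log^2(2/\delta)\;\chi\,\log K.\tag{10}$$
*With probability at least $1-K^{-2}$, the following holds simultaneously for all $T$ with*
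$$|T|\le M,\qquad\mu_{\rm in}(T)+\mu_{\rm out}(T)\le1-\delta,\tag{11}$$
*all orthogonal projections $Q$ that fix $g_l$ for $l\in T$, all $\rho_0\in\mathbb C^K$ and all data (1). Every solution $\hat\rho$ of (9) satisfies*
$$\|\hat\rho-\rho_0\|_1\le\frac C\delta\Big(\|(\rho_0)_{T^c}\|_1+\sqrt M\,\tau\Big).\tag{12}$$
*In particular, when $\tau=0$, every $\rho_0$ supported in such a set $T$ is the unique solution. If $(2M-1)\epsilon^2\le1-\delta$, then (11) holds for all $T$ with $|T|\le M$, and $\chi\le2$.*

*Proof:* We first bound the $\ell_1$ mass of a vector on a block of indices by a count of singular values. We then estimate the count with Proposition 2.3 and sum over blocks.

*Step 1: one block.* For a nonempty index set $J$ define
$$R_J=\phi(\Gamma_J)G_J^*,\qquad p_J(k)=\sum_{l\in J\setminus\{k\}}|\Gamma_{lk}|^2,$$
where $\phi(\lambda)=1$ for $\lambda\le2$ and $\phi(\lambda)=2/\lambda$ for $\lambda>2$. The cutoff is needed because (11) allows $\|\Gamma_J\|$ to be of order $\sqrt{|J|}$. Since $\lambda\phi(\lambda)^2\le2$ and $0<\phi\le1$,
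$$\|R_J\|\le\sqrt2,\qquad\|R_Jg_k\|\le\|G_J^*g_k\|.\tag{13}$$
We claim that for $x\in\mathbb C^K$ and $t=\max_{k\in J}|x_k|$,
$$\|x_J\|_1-\sum_{k=1}^K|x_k|\,p_J(k)\le\sqrt2\int_0^{4t}n\big(R_J\Pi(x),s\big)\,ds.\tag{14}$$

Put $\Phi(A)=\sum_i\min\{\sigma_i(A),4t\}=\int_0^{4t}n(A,s)\,ds$. The Hermitian matrix $H=R_JG_J$ is obtained from $\Gamma_J$ by replacing each eigenvalue $\lambda$ by $\min\{\lambda,2\}$. We have $R_J\Pi(x)R_J^T=A_0+A_1$, where
$$A_0=H\operatorname{diag}(x_J)H^T,\qquad A_1=\sum_{k\notin J}x_k(R_Jg_k)(R_Jg_k)^T.$$
Because $\|A_0\|\le4t$,
$$\Phi(A_0)=\|A_0\|_*\ge\sum_{l\in J}\Big|\sum_{k\in J}x_kH_{lk}^2\Big|\ge\sum_{k\in J}|x_k|\big(2H_{kk}^2-(H^2)_{kk}\big).$$
Using $2H_{kk}^2\ge4H_{kk}-2$ and $(2I-H)^2\preceq(2I-\Gamma_J)^2$, we find
$$2H_{kk}^2-(H^2)_{kk}\ge2-\big((2I-H)^2\big)_{kk}\ge2-\big((2I-\Gamma_J)^2\big)_{kk}=1-p_J(k).$$
By (13), $\|A_1\|_*\le\sum_{k\notin J}|x_k|p_J(k)$. The first inequality in (5) gives $\Phi(A_0+A_1)\ge\Phi(A_0)-\|A_1\|_*$, which is at least the left side of (14). Finally, $\Phi(A_0+A_1)\le\sqrt2\,\Phi(R_J\Pi(x))$ because $\|R_J^T\|\le\sqrt2$. This proves (14).

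*Step 2: the good event.* For large $C$, (10) implies $\nu\ge40\Lambda$. The variable $\nu\|\xi_k\|^2$ is a sum of $\nu$ independent standard exponentials, so Chernoff's bound gives
$$\mathbb P(\|\xi_k\|>2)\le(4e^{-3})^\nu\le e^{-\nu}.$$
For each nonempty $J$ we apply Proposition 2.3 with $h_k=R_Jg_k$ and $u=3|J|\Lambda$. The last term of (4) is then at most $20|J|\eta^2$. Thus (4) holds for all the matrices $R_J\Pi(x)$ at once, except with probability
$$Ke^{-40\Lambda}+\sum_{m\ge1}K^m(8K)^{-3m}\le K^{-2}.$$
This event does not depend on $T$, $Q$ or $x$.

*Step 3: summation over blocks.* Fix $T$ and $Q$ as in the theorem and $x\in\mathbb C^K$. Put $r=\|Q\Pi(x)F\|_{\rm F}$. Order $T$ by decreasing $|x_k|$, and let $J_j$ consist of the indices in positions $2^j,\dots,2^{j+1}-1$. Here $j\ge0$, $2^j\le|T|$, and the last block may be incomplete. Set
$$t_j=\max_{k\in J_j}|x_k|,\qquad\omega_j=\sum_k|x_k|\,\|G_{J_j}^*g_k\|.$$
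We have
$$\sum_j2^{j/2}\le4\sqrt M,\qquad\sum_j2^jt_j\le2\|x\|_1,\qquad\sum_j\omega_j\le5\sqrt\chi\,\|x\|_1.\tag{15}$$
The first bound is a geometric sum. The second holds because $t_j$ is at most each of the moduli in positions $2^{j-1}<i\le2^j$.

For the third, we estimate $\sum_j\|G_{J_j}^*g_k\|$ in two ways. There are at most $\log_2(2M)$ blocks, and $\|G_T^*g_k\|^2\le2$ by (11), so the Cauchy–Schwarz inequality gives the bound $\sqrt{2\log_2(2M)}$. Also $\|G_{J_j}^*g_k\|\le\mathbf 1_{k\in J_j}+\epsilon2^{j/2}$, which gives the bound $1+4\epsilon\sqrt M$. The smaller of the two is at most $5\sqrt\chi$.

Since $R_{J_j}=R_{J_j}Q$, we have $\|R_{J_j}\Pi(x)F\|_{\rm F}\le\sqrt2\,r$. The matrix $R_{J_j}\Pi(x)$ has at most $2^j$ rows, so (4) and (13) imply
$$n\big(R_{J_j}\Pi(x),s\big)\le\min\Big\{2^j,\frac{10r^2}{s^2}\Big\}+\min\Big\{2^j,\frac{42\eta\omega_j}s\Big\}+20\cdot2^j\eta^2.$$
Let $\theta=\delta/100$. We integrate over $0<s<4t_j$, splitting the integral of the middle term at $4\theta t_j$:
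$$\int_0^{4t_j}n\big(R_{J_j}\Pi(x),s\big)\,ds\le2\sqrt{10}\;2^{j/2}r+(4\theta+80\eta^2)\,2^jt_j+42\,\eta\,\omega_j\log(1/\theta).$$

Now sum (14) over the blocks. The sum $\sum_jp_{J_j}(k)$ is at most $\mu_{\rm in}(T)$ for $k\in T$ and at most $\mu_{\rm out}(T)$ for $k\notin T$. With (15) we obtain
$$(1-\mu_{\rm in})\|x_T\|_1-\mu_{\rm out}\|x_{T^c}\|_1\le C\sqrt M\,r+\sqrt2\Big(8\theta+160\eta^2+210\,\eta\sqrt\chi\log\frac1\theta\Big)\|x\|_1.$$
We have $8\sqrt2\,\theta<\delta/8$. Since $\eta^2=\Lambda/\nu$, the whole coefficient of $\|x\|_1$ is at most $\delta/4$ when the constant in (10) is large enough.

Proposition 2.1 therefore applies to the map $x\mapsto Q\Pi(x)F$ and the data $QB$, with unit weights and
$$a=1-\mu_{\rm in}-\delta/4,\qquad b=\mu_{\rm out}+\delta/4.$$
By (11), $a-b\ge\delta/2$, and (12) follows. ∎

Condition (11) and the inequality $\|E\|_1+\|S\|_1\le1-\delta$ agree when the focusing is exact, but they differ when it is only approximate. The next result covers the second inequality as it stands.

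**Theorem 4.2.** *Let $0<\delta<1$, and let $F$ be Gaussian with $\nu\ge C\delta^{-2}\log^2(2M)\log K$. With probability at least $1-K^{-2}$, the following holds simultaneously for all $T$ with $|T|\le M$. If there are orthonormal families $(U_j)_{j\in T}$ and $(V_j)_{j\in T}$ for which the matrix $\mathcal B$ in (8) satisfies*
$$\|E\|_1+\|S\|_1\le1-\delta,$$
*then (12) holds for problem (9) with $Q=I$, for all $\rho_0\in\mathbb C^K$ and all data (1). In particular, every scene of at most $M$ scatterers that satisfies the hypothesis of [3, Theorem 4.1] with margin $\delta$ is recovered exactly from noiseless data.*

*Proof:* Apply Proposition 2.3 with $h_k=g_k$ and $u=3\Lambda$. As in Step 2 above, $\nu\ge40\Lambda$, and (4) holds for all $X=\Pi(x)$ with probability at least $1-K^{-2}$. Its last term is at most $1/2$.

Put $r=\|\Pi(x)F\|_{\rm F}$. If $0<s<\sigma_i(\Pi(x))$, then $n(\Pi(x),s)\ge i$, so one of the first two terms in (4) is at least $i/4$. Hence
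$$\sigma_i(\Pi(x))\le\sqrt{\frac{20}i}\;r+\frac{168\,\eta}i\,\|x\|_1.$$
By Ky Fan's maximum principle, $\sum_{j\in T}|U_j^*XV_j|$ is at most the sum of the $|T|$ largest singular values of $X$. Therefore
$$(1-\|E\|_1)\|x_T\|_1-\|S\|_1\|x_{T^c}\|_1\le\|\mathcal Bx\|_1=\sum_{j\in T}|U_j^*\Pi(x)V_j|\le9\sqrt M\,r+168\,\eta\,(1+\log M)\|x\|_1.$$
For large $C$ the last coefficient is at most $\delta/4$, and Proposition 2.1 completes the proof as before. ∎

**Remark 4.3.** Theorem 4.1 allows any dynamic range, repeated singular values, and linearly dependent vectors $g_l$, $l\in T$. It saves illuminations once $M$ exceeds the right side of (10).

For smaller $M$ and linearly independent $g_l$, one can keep the $M$ illuminations of [3] and still avoid selective focusing, by imposing all $M^2$ equations $U_i^*\Pi(\rho-\rho_0)V_j=0$. With $x=\rho-\rho_0$, they imply $\sum_kx_k\Gamma_{lk}^2=0$ for $l\in T$, and so $(1-\mu_{\rm in})\|x_T\|_1\le\mu_{\rm out}\|x_{T^c}\|_1$. This gives exact recovery whenever $\mu_{\rm in}+\mu_{\rm out}<1$.

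## 5. Comparison with the hybrid method and limits of recovery

### 5.1. The hybrid method without selective focusing

Theorem 4.1 would be false for problem (8). Take $\rho_0=(1,1,0,\dots,0)$ and suppose that $\gamma=g_1^*g_2$ is real, with $0<|\gamma|<1$. The inner product is real, for example, when a reflection symmetry of the array exchanges the two scatterers.

The vectors $u_\pm=(g_1\pm g_2)/\sqrt{2(1\pm\gamma)}$ are orthonormal, and
$$\Pi(\rho_0)=(1+\gamma)u_+u_+^T+(1-\gamma)u_-u_-^T.$$
The two singular values are distinct, so $\mathcal B$ is determined up to the order of its rows. Its first two columns both equal $\frac12(1+\gamma,1-\gamma)^T$. Thus $(2,0,\dots,0)$ is feasible in (8) and has the same $\ell_1$ norm as $\rho_0$, however small $\gamma$ is.

### 5.2. Sharpness of the conditions

Our theorems hold for all systems of unit vectors, and the following statements show that they are sharp in that class. Particular arrays can do better, as in [11].

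**Proposition 5.1.**

*(i) For arbitrarily large $M$ there are unit vectors with $(2M-1)\epsilon^2=1$ for which two different real scenes of $M$ scatterers have the same response matrix. Both supports have $\mu_{\rm in}+\mu_{\rm out}=1$.*

*(ii) For every odd prime $p$ there are $K=p^2$ unit vectors in $\mathbb C^p$, with $\epsilon=p^{-1/2}$, that have the following property. Let $2\le M\le p$. If $\ell_1$ minimization with some fixed $F\in\mathbb C^{p\times\nu}$ and some fixed positive weights recovers every real scene of at most $M$ scatterers from noiseless data, then*
$$\nu\ge c\,M\epsilon^2\log K.$$

*Proof:* (i) We use the equiangular frames of [18]. For a prime $q\equiv3\pmod4$, Paley's construction [16] gives a real antisymmetric matrix $A$ of order $K=q+1$, with off-diagonal entries $\pm1$ and $AA^T=qI$. The matrix $\Gamma=I+iA/\sqrt q$ is Hermitian with eigenvalues $0$ and $2$. It is therefore the Gram matrix of unit vectors with $\epsilon=q^{-1/2}$, and
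$$\Big\|\sum_kg_kg_k^T\Big\|_{\rm F}^2=\sum_{k,l}\Gamma_{kl}^2=K-\frac{K(K-1)}q=0.$$
For any $T$ of size $M=K/2$, the scenes $\mathbf 1_T$ and $-\mathbf 1_{T^c}$ have the same response. Each has $\mu_{\rm in}+\mu_{\rm out}=(2M-1)/q=1$.

(ii) Take the discrete chirps
$$g_{a,b}(r)=p^{-1/2}e^{2\pi i(ar^2+br)/p},\qquad a,b,r\in\mathbb Z_p.$$
By the evaluation of Gauss sums, their mutual inner products have modulus $0$ or $p^{-1/2}$. We use the following result from [9], stated also in [10, Theorem 10.11]. If every $2s$-sparse $x\in\mathbb R^K$ minimizes $\|z\|_1$ subject to $Az=Ax$, where $A$ is a real $m\times K$ matrix, then
$$m\ge\frac{s\log(K/(4s))}{\log9}.$$
After absorbing the weights into the columns, this applies with $m=2\nu p$ and $s=\lfloor M/2\rfloor\ge M/3$. Since $K/(4s)\ge p/2\ge K^{1/6}$, the claim follows. ∎

By part (i), no method can reach $\delta=0$ in (11), even with the full response matrix. By part (ii), the order $\log K$ in Theorem 4.1 is optimal for fixed illuminations when $M\epsilon^2$ is of order one. With $\nu\le2$, part (ii) also shows that the condition of Theorem 3.1 is optimal up to one factor of $\log K$.

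**Remark 5.2.** The chirps, for which $N=p$, illustrate the size of the gain. With one illumination, [3] guarantees $M<\sqrt N/2$, while Theorem 3.1 gives $M\le cN/\log^2N$ for real reflectivities. For $M$ near $N/4$, the hybrid method needs $M$ illuminations and selective focusing, while Theorem 4.1 needs $O(\log N)$ illuminations and no further assumption. The usual coherence criterion for the stacked sensing matrix cannot give this. For $\nu\le N/2$, the Welch bound makes its coherence at least $(2\nu N)^{-1/2}$, which certifies only order $\sqrt{\nu N}$ scatterers.

## 6. Conclusion

For point scatterers on a grid in the Born approximation, the range $(2M-1)\epsilon^2\le1-\delta$ can be reached without selective focusing and without adapting the illuminations to the scene. For fixed $\delta$, one draw of $O(\log K)$ Gaussian illuminations serves all such scenes with high probability, and the reconstruction is stable under additive noise. At the cost of a factor of order $\log^2K$ in the number of scatterers, one Gaussian illumination is enough for real reflectivities. We do not know whether the factors of $\log(2M)$ in Theorems 4.1 and 4.2, or the second logarithm in Theorem 3.1, are necessary.

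## Appendix A. Proof of Proposition 2.2

Let $n=\lceil m/\Lambda\rceil\le2m/\Lambda$. Let $\mathcal V$ consist of $0$ and the vectors $\pm\sqrt2\,\mathbf e_k$, $\pm\sqrt2\,i\,\mathbf e_k$, where $\mathbf e_k$ is the standard basis of $\mathbb C^K$. Let $\mathcal M$ be the set of averages of $n$ elements of $\mathcal V$, with repetitions allowed. Then
$$|\mathcal M|\le(4K+1)^n\le e^{2m}.$$
Every $z\in\mathbb C^K$ with $\|z\|_1\le1$ is the mean of a random element of $\mathcal V$. We denote by $\tilde z\in\mathcal M$ the average of $n$ independent copies of that element.

*Step 1: the sets $J$.* A small sample determines a set that contains many of the large rows, in the spirit of the container argument of Kleitman and Winston [12].

Put $D=\Gamma-I$ and $\beta=3\epsilon\Lambda/\sqrt m$. The entries of $D$ have modulus at most $\epsilon$. By Hoeffding's inequality, each real or imaginary part of a coordinate of $D(\tilde z-z)$ exceeds $2\epsilon\sqrt{\Lambda/n}$ in modulus with probability at most $2e^{-\Lambda}$. These $2K$ events have total probability at most $1/2$. Hence the compact sets
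$$\{z:\ \|z\|_1\le1,\ \|D(z-y)\|_\infty\le\beta\},\qquad y\in\mathcal M,$$
cover the unit $\ell_1$ ball. In each nonempty one, choose a point $z'$ that minimizes $\|Gz'\|$. For $z$ in the same set,
$$\|z-z'\|^2=\|G(z-z')\|^2-(z-z')^*D(z-z')\le4\|Gz\|^2+4\beta.$$
Each column of $Z$ lies in the unit $\ell_1$ ball. We thus obtain a matrix $Z'$, from a fixed family of at most $e^{4m}$ matrices, with
$$\|Z-Z'\|_{\rm F}^2\le4\|GZ\|_{\rm F}^2+8\beta=:md^2,\qquad d>0.$$

Call an index $k$ good if $\|Z_k-Z'_k\|\le d$. Fewer than $m$ indices are not good. Let $I'$ index the $2m$ longest rows of $Z'$, with ties broken by index. Then $I'$ contains a set $J$ of $m$ good indices. At least $m$ of the $3m$ longest rows of $Z$ lie outside $I'$, so one of these, say row $l$, is good. For every $k\in J$,
$$z_{(3m)}\le\|Z_l\|\le\|Z'_l\|+d\le\|Z'_k\|+d\le\|Z_k\|+2d.$$
Since $2d\le4m^{-1/2}\|GZ\|_{\rm F}+10(\epsilon\Lambda)^{1/2}m^{-3/4}$, this gives (2). The number of possible sets $J$ is at most $e^{4m}4^m\le e^{6m}$.

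*Step 2: the matrices $W$.* Fix $J$ with $|J|=m$. Let $\mathcal H$ be the span of the eigenvectors of $\Gamma_J$ with eigenvalues below $1/2$. From $\|\Gamma_J-I\|_{\rm F}^2\le m^2\epsilon^2$ we get $\dim_{\mathbb C}\mathcal H\le4m^2\epsilon^2$. By the volume bound, the unit ball of $\mathcal H$ has an $\epsilon$-net with at most
$$(3/\epsilon)^{8m^2\epsilon^2}\le e^{16m}$$
points. The last inequality uses $m\epsilon^2\log(3/\epsilon)\le2$. For $\epsilon\ge1/K$ this follows from $m\epsilon^2\Lambda\le1$. For $\epsilon<1/K$ it follows from $m\epsilon\le1$ and $\epsilon\log(3/\epsilon)\le3/e$.

Let $R=\psi(\Gamma_J)G_J^*$, where $\psi(\lambda)=1/\lambda$ for $\lambda\ge1/2$ and $\psi(\lambda)=0$ otherwise. Then $\|R\|\le\sqrt2$, the matrix $I-RG_J$ is the orthogonal projection onto $\mathcal H$, and $\|Rg_k\|\le2\epsilon\sqrt m$ for $k\notin J$. For $\|z\|_1\le1$ write
$$z_J=(I-RG_J)z_J-RG_{J^c}z_{J^c}+RGz.$$
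The first term is within $\epsilon$ of the net. For the second term,
$$\mathbb E\,\|RG_{J^c}(\tilde z-z)_{J^c}\|^2\le\frac{8\epsilon^2m}n\le8\epsilon^2\Lambda,$$
so $RG_{J^c}z_{J^c}$ is within $3\epsilon\sqrt\Lambda$ of $RG_{J^c}y_{J^c}$ for some $y\in\mathcal M$.

Consequently $z_J$ is within $\sqrt2\|Gz\|+4\epsilon\sqrt\Lambda$ of one of at most $e^{18m}$ vectors, which form a family independent of $z$. Applying this to the columns of $Z$ gives (3), with at most $e^{36m}$ matrices $W$ for each $J$. The list therefore has at most $e^{42m}$ pairs. ∎

## Appendix B. Proof of Proposition 2.3

After discarding the indices with $h_k=0$ and rescaling the $x_k$, we may assume that $\|h_k\|=1$. By homogeneity we may take $s=1$.

For $y$ in the lattice $\mathcal L$ of vectors with entries in $\eta(\mathbb Z+i\mathbb Z)$, put
$$Y=\sum_ky_kh_kg_k^T,\qquad|y|=\sum_k\big(|\operatorname{Re}y_k|+|\operatorname{Im}y_k|\big).$$
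By unitary invariance, $\nu\|YF\|_{\rm F}^2$ has the law of $\sum_i\sigma_i(Y)^2\sum_{j\le\nu}\gamma_{ij}$, where the $\gamma_{ij}$ are independent standard exponential variables. Hence
$$\mathbb E\,e^{-\nu\|YF\|_{\rm F}^2}=\det(I+YY^*)^{-\nu}.$$
It follows that
$$\mathbb E\sum_{y\in\mathcal L}\det(I+YY^*)^\nu\,e^{-\nu\|YF\|_{\rm F}^2}\,e^{-\Lambda|y|/\eta}\le\Big(\sum_{j\in\mathbb Z}e^{-\Lambda|j|}\Big)^{2K}=\Big(1+\frac2{8K-1}\Big)^{2K}<2.$$
By Markov's inequality, with probability at least $1-e^{-u}$ every term of the sum is at most $e^{u+1}$. Since $\Lambda/\nu=\eta^2$, on this event
$$\log\det(I+YY^*)\le\|YF\|_{\rm F}^2+\eta|y|+\frac{u+1}\nu\qquad\text{for all }y\in\mathcal L.\tag{B.1}$$

Fix such an $F$ with $\max_k\|\xi_k\|\le2$, and fix $x$. If $\sigma_i(X)>1$, then either $\sigma_i(Y)>1/2$ or $|\sigma_i(X)-\sigma_i(Y)|>1/2$. The second inequality in (5) and the bound $1/\log(5/4)<5$ give
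$$n(X,1)\le5\log\det(I+YY^*)+4\|X-Y\|_{\rm F}^2\qquad\text{for all }y\in\mathcal L.\tag{B.2}$$

We now choose $y$ at random, with $F$ held fixed. Round the real and imaginary parts of the $x_k$ independently to one of the two adjacent multiples of $\eta$, preserving their means. Rounding a real number $t$ in this way gives a variable with mean modulus $|t|$ and variance at most $\eta|t|$. Therefore
$$\mathbb E|y|\le\sqrt2\,\|x\|_1,\qquad\mathbb E\|X-Y\|_{\rm F}^2=\sum_k\mathbb E|y_k-x_k|^2\le\sqrt2\,\eta\|x\|_1,$$
and
$$\mathbb E\|YF\|_{\rm F}^2=\|XF\|_{\rm F}^2+\sum_k\|\xi_k\|^2\,\mathbb E|y_k-x_k|^2\le\|XF\|_{\rm F}^2+4\sqrt2\,\eta\|x\|_1.$$
Inserting (B.1) into (B.2) and averaging over $y$, we obtain
$$n(X,1)\le5\|XF\|_{\rm F}^2+29\sqrt2\,\eta\|x\|_1+\frac{5(u+1)}\nu.$$
Since $29\sqrt2<42$, this proves (4). ∎
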